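# The Directed Graphs on Which RISE Formation Control Is Stable

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines the weighted directed graphs on which one-hop robust integral of the sign of the error (RISE) feedback stabilizes a leader-following formation of uncertain, second-order, nonlinear agents. Standard smoothness and boundedness assumptions are made, every agent is reachable from the leader, and solutions are taken in the sense of Filippov. For the class of plants with diagonal input matrices, stabilizing gains exist for every plant if and only if the graph is reversible: each directed cycle has the same product of weights as its reverse. For the class with symmetric positive definite input matrices of size at least two, they exist for every plant if and only if the graph has no directed cycle. On an irreversible graph, every plant with diagonal input matrices has a solution that leaves the exact formation once the sign gains exceed the uncompensated dynamics by a graph-dependent factor. This holds with any locally Lipschitz neural network (NN) feedforward. For the self-tuning three-layer controller of Aryankia and Selmic, a plant and a solution with unbounded adaptive gain are constructed on every strongly connected irreversible graph.

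**Index Terms**—Formation control, RISE feedback, Directed graphs, Multi-layer neural networks, Relay systems.

## I. Introduction

RISE feedback [1] rejects smooth disturbances asymptotically with a continuous input. It has been combined with multi-layer NNs [2] and with self-tuning gains [3], and it is attractive for multi-agent systems because it can also absorb the unknown motion of a leader.

RISE was applied to networks in [4] using two-hop information, and a continuous robust term was combined with NNs for consensus in [5]. Semi-global exponential tracking with one-hop information was proven in [6] for undirected graphs and known input matrices. In [7], Aryankia and Selmic proposed a one-hop RISE controller with a three-layer NN of fixed size. They stated boundedness and asymptotic tracking for every strongly connected directed graph and unknown symmetric positive definite input matrices. However, their proof differentiates the form $r^Tg^{-1}\mathcal H^{-1}r$ (in the notation below) as if its matrix were symmetric. This leaves open whether a better Lyapunov function, larger gains, or more neurons would establish the result.

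We show that the obstruction lies in the closed loop itself, and we identify the graphs on which it occurs. The contributions, under Assumptions 1 and 2 below, are the following.

1. Stabilizing gains exist for all plants with diagonal input matrices exactly on reversible graphs. In dimension $n\ge2$, they exist for all plants with symmetric positive definite input matrices exactly on acyclic graphs (Corollary 1).
2. On an irreversible graph, the failure affects every plant with diagonal input matrices, and also the robot arms of [7]. With any bounded NN and all sufficiently large constant sign gains, some solution never converges (Theorem 2). The asymmetry of the graph need not be small, large, or generic.
3. The boundedness assertion of [7, Theorem 1] fails on every strongly connected irreversible graph, for all gains and all numbers of neurons (Theorem 3).

Near the formation, the loop reduces to a system of coupled second-order relays. The theory of one such relay goes back to Anosov [8]; see [9] for a recent treatment. With several relays, a fast one can take energy from one slow relay and return it to another at a different exchange rate. We use this to build solutions that leave the origin and return to it in finite time. The mechanism resembles exponential Fermi acceleration [10]. The idea of continuing a prescribed sequence from a singular limit comes from the anti-integrable method [11].

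Section II gives the model and the preliminaries. Section III describes the controller and proves the results. Section IV presents two examples, and Section V concludes.

## II. Problem Formulation and Preliminaries

### A. Notations

The Euclidean, Manhattan, and maximum norms are $|\cdot|$, $|\cdot|_1$, and $|\cdot|_\infty$. The all-one vector is $\mathbf 1$. The set-valued sign $\operatorname{Sgn}$ acts componentwise, with $\operatorname{Sgn}0=[-1,1]$. The constant $C$ may change from line to line. We write $a\asymp b$ if $a/b$ lies between two positive constants. Submatrices are denoted by $B_{SI}$.

An invertible matrix $B$ is *symmetrizable* if $\Pi B$ is symmetric for some nonsingular real $\Pi=\operatorname{diag}(\pi_i)$. Equivalently, $\Pi B^{-1}=\Pi(\Pi B)^{-1}\Pi$ is symmetric. For $0\le\vartheta<1$, a matrix $B$ is *$\vartheta$-dominant* if its diagonal is positive and some positive vector $q$ satisfies
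$$\sum_{j\ne i}|B_{ij}|q_j\le\vartheta B_{ii}q_i\quad\text{for all }i.$$
Multiplication on the right by a positive diagonal matrix affects neither property.

### B. Graph Theory

There are $N$ agents. The weight $a_{ij}\ge0$ is positive if agent $i$ senses agent $j$, and $a_{ii}=0$. The weight $b_i\ge0$ is positive if agent $i$ senses the leader. With $L$ the graph Laplacian, let $H=L+\operatorname{diag}(b_i)$ and $\mathcal H=H\otimes I_n$. A *component* is a strongly connected component of the graph of agents. An agent outside a component is *upstream* of it if information can flow from that agent to the component.

**Assumption 1.** Every agent is reachable from the leader.

**Definition 1.** A component $A$ is *reversible* if there are $\pi_i>0$ with $\pi_ia_{ij}=\pi_ja_{ji}$ for $i,j\in A$. The graph is reversible if all its components are.

By Kolmogorov's criterion [12], the graph is reversible if and only if each directed cycle has the same product of weights as its reverse. Undirected graphs and acyclic graphs are reversible. A graph with a one-way edge on a directed cycle is not. A two-way edge counts as a directed cycle of length two.

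**Lemma 1** ([13, Ch. 6]). *Under Assumption 1, every principal submatrix of $H$ is a nonsingular M-matrix and is $\vartheta_H$-dominant for some $\vartheta_H<1$. There is a positive diagonal $P$ with $PH+H^TP$ positive definite. For each component $A$, all entries of $H_{AA}^{-1}$ are positive.*

### C. Problem Formulation

The agents obey
$$\dot p_i=v_i,\qquad \dot v_i=f_i(t,p_i,v_i)+g_i(p_i,v_i)u_i+w_i(t),\tag{1}$$
where $p_i,v_i,u_i\in\mathbb R^n$. The leader's position is $p_l(t)$. A *plant* is a choice of $f_i,g_i,w_i,p_l$ that satisfies the following assumption.

**Assumption 2.** The functions $f_i,g_i$ are $\mathcal C^2$. They and their derivatives up to order two are bounded on bounded sets of states, uniformly in $t$. Each $g_i$ is symmetric, with $\underline gI\le g_i\le\bar gI$ and $\underline g>0$. Moreover, $w_i\in W^{2,\infty}$ and $p_l\in W^{4,\infty}$ on $[0,\infty)$.

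For constant desired offsets $d_i$, define
$$e_i=\sum_ja_{ij}(p_i-d_i-p_j+d_j)+b_i(p_i-d_i-p_l).$$
In stacked form, $e=\mathcal H(p-d-\mathbf 1\otimes p_l)$. The objective is to stabilize the motion $e\equiv0$.

### D. Neural Networks

Agent $i$ may use a feedforward term with weights $\theta_i$:
$$\hat D_i=\hat D_i(\theta_i,\mathcal X_i),\qquad \dot\theta_i=F_i(\theta_i,\mathcal X_i),\qquad \mathcal X_i=(p_i,v_i,\zeta_i,\kappa_i).\tag{2}$$
Here $\zeta_i$ and $\kappa_i$ are defined below, and $\hat D_i,F_i$ are locally Lipschitz. We call any such term an NN. It is *bounded* if the weights start in a compact set that is forward invariant for every input signal, and $\hat D_i$ is bounded on that set uniformly in $\mathcal X_i$. The choice $\hat D_i=0$ is included.

The three-layer sigmoid NN of [7], with any layer widths, has the form (2) with
$$|\hat D_i|\le C|\theta_i|,\qquad F_i=\Psi_i(\theta_i,\mathcal X_i)\zeta_i-|\zeta_i|_1\Gamma_i\theta_i,\tag{3}$$
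where $\Psi_i$ is locally Lipschitz and $\Gamma_i$ is a constant positive diagonal matrix.

## III. The Controller and Its Stability

### A. RISE Feedback

For $k_1,k_2>0$, let $\zeta=\dot e+k_1e$ and $r=\dot\zeta+k_2\zeta$. The controller is
$$\dot u_i=-\mu_ir_i-\hat D_i-\kappa_is_i,\qquad s_i\in\operatorname{Sgn}\zeta_i,\tag{4}$$
with $\mu_i>0$. Its integrated form does not need $\dot\zeta_i$. The sign gains $\kappa_i$ are either positive constants or are *self-tuned* by
$$\kappa_i=|\zeta_i|_1+\hat\kappa_i,\qquad \dot{\hat\kappa}_i=k_2|\zeta_i|_1.\tag{5}$$
The controller of [7] is (3)–(5) with equal $\mu_i$, $u_i(0)=0$, and $\kappa_i(0)=0$. Solutions are understood in the sense of Filippov [14].

The error state $\chi=(e,\zeta,\dot\zeta)$ and the time determine $p,v,\dot v$, and hence $u$. Differentiating (1) gives
$$\dot e=\zeta-k_1e,\qquad \ddot\zeta=\mathcal Hg\,(D-\hat D-\mu r-\kappa s),\tag{6}$$
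where $g,\mu,\kappa$ are block diagonal and
$$D_i=g_i^{-1}\big(\dot f_i+\dot g_iu_i+\dot w_i-\dddot p_l+k_1(\dot v_i-\ddot p_l)\big).$$
As functions of $(t,\chi)$, $D$ and $g$ are bounded and Lipschitz for bounded $\chi$. They do not involve $k_2,\mu,\kappa$. Their $i$-th blocks depend only on the errors in the component of $i$ and upstream of it. For a bounded NN, set
$$\bar D=\sup_t|D(t,0)|_\infty+\sup|\hat D|_\infty.$$

### B. The Relay System

Freezing the coefficients of (6) at $\zeta=\dot\zeta=0$ gives a system of the form
$$\ddot z=-B(s-c),\qquad s\in\operatorname{Sgn}z,\qquad z\in\mathbb R^m.\tag{7}$$
It is invariant under time reversal and under the scaling $z(t)\mapsto\rho^2z(t/\rho)$. If $B$ is invertible and $\Pi B$ is symmetric, it conserves
$$\mathcal E=\tfrac12\dot z^T\Pi B^{-1}\dot z+\sum_i\pi_i(s_i-c_i)z_i.\tag{8}$$

An index set $S$, with complement $I$, is *removable* if $B_{SS}$ is invertible and
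$$s_S:=c_S-B_{SS}^{-1}B_{SI}(s_I-c_I)\in(-1,1)^S\quad\text{for all }s_I\in[-1,1]^I.\tag{9}$$
The choice (9) keeps $z_S\equiv0$. The other coordinates then obey (7) for the *reduced pair* $(B_{II}-B_{IS}B_{SS}^{-1}B_{SI},\,c_I)$. Successive removals amount to one removal.

A solution of (7) on an open interval is a *regular orbit* if it has the following two properties.

- Its coordinates vanish only at increasing times $t_k$, $k\in\mathbb Z$, one coordinate $i_k$ at a time, and the arcs $[t_k,t_{k+1}]$ cover the interval.
- On each arc, $|z_j|+\dot z_j^2\asymp(t_{k+1}-t_k)^2$, uniformly in $j$ and $k$.

Define the scale $\rho_k=|\dot z_{i_k}(t_k)|$ and the normalized state
$$\xi_k=\big(z_j(t_k)/\rho_k^2,\ \dot z_j(t_k)/\rho_k\big)_{j\ne i_k}.$$
The normalized arcs lie in a compact family of parabolas with transversal, separated switchings. Therefore $\xi_{k+1}=P_k(\xi_k)$, where the transition maps $P_k$ are uniformly smooth on balls of a fixed radius. The same is true of the scale ratios and the normalized durations.

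As in shadowing theory [15], a regular orbit is *hyperbolic* if
$$(\delta_k)\mapsto\big(\delta_{k+1}-P_k'(\xi_k)\delta_k\big)$$
is invertible on $\ell^\infty(\mathbb Z)$. Uniformly smooth changes of coordinates do not affect this property. Neither does composing the maps in groups of bounded length, since one can solve forward inside each group.

**Definition 2.** A *carrier* is a hyperbolic orbit that is periodic and even in $t$, on which every coordinate switches, and on which $\mathcal E>0$ for some symmetrizer $\Pi$ of $B$. A *burst* is a hyperbolic orbit whose scales $\rho_k$ decay exponentially as $k\to\pm\infty$. A pair $(B,c)$ is *excitable* if it, or one of its reduced pairs, has a burst.

A burst leaves the origin and returns to it in finite time. The next lemma is the main construction.

**Lemma 2.** *Let $B$ be invertible with $B_{mm}>0$, and let its last row and its last column each contain a nonzero off-diagonal entry. Suppose that $\{m\}$ is removable and that the reduced pair $(B',c')$ has a carrier. Then $(B,c)$ has a carrier or a burst.*

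*Proof:* Let $\bar x$ be the given carrier, with symmetrizer $\Pi'=\operatorname{diag}(\pi_i)_{i<m}$ and energy $\bar{\mathcal E}>0$.

**Step 1: slow and fast coordinates.** Put $y=z_m$ and $\beta=B_{mm}$. For $i<m$, put $\ell_i=B_{im}/\beta$ and $x_i=z_i-\ell_iy$. Then (7) becomes
$$\ddot x=-B'(s'-c'),\qquad s_i\in\operatorname{Sgn}(x_i+\ell_iy),\qquad \ddot y=-\beta(s_m-\gamma),\tag{10}$$
where $s'=(s_i)_{i<m}$ and $\gamma=c_m-\beta^{-1}\sum_{i<m}B_{mi}(s_i-c_i)$. Removability gives $|\gamma|<1$.

The slow energy
$$\mathcal E'=\tfrac12\dot x^T\Pi'B'^{-1}\dot x+\sum_{i<m}\pi_i(s_i-c_i)x_i$$
is constant between switchings of $s'$. When $s_i$ jumps by $\Delta s_i$, one has $x_i=-\ell_iy$, so
$$\Delta\mathcal E'=\varpi y,\qquad \varpi:=-\pi_i\ell_i\Delta s_i.\tag{11}$$

Call a switching of $s_i$ *heard* if $B_{mi}\ne0$. Number the heard switchings of $\bar x$ as $T_k$, with $T_{1-k}=-T_k$. Call $[T_k,T_{k+1})$ *block $k$*, and let $K\ge2$ be the number of blocks in a period. On block $k$, $\gamma$ has a constant value $\gamma_k$, and $\gamma_k\ne\gamma_{k-1}$.

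The oscillator $Y''=-\beta(\operatorname{sgn}Y-\gamma_k)$, with $U=Y'$, conserves
$$\mathsf E_k(Y,U)=\tfrac12U^2+\beta(|Y|-\gamma_kY).$$
At energy $E$, its period is $\sigma_k\sqrt E$ for a constant $\sigma_k>0$. Let the phase $\phi\in\mathbb R/\mathbb Z$ be the fraction of a period since the maximum of $Y$. Then $Y=Eh_k(\phi)$, where $h_k$ is even and $\mathcal C^1$, with $h_k'<0$ on $(0,\frac12)$. Scaling preserves the phase.

**Step 2: schedules.** A *schedule* is a sequence $(Y_k,U_k,\omega_k)\in\mathbb R^3$ that takes finitely many values, with $U_k\ne0$, subject to the following requirement. For oscillator $k$, the states $(Y_k,U_k)$ and $(Y_{k+1},U_{k+1})$ have a common energy $E_k$, and their phases are $\phi_k$ and $\phi_k+\omega_k$. In particular,
$$E_k-E_{k-1}=-\beta(\gamma_k-\gamma_{k-1})Y_k.\tag{12}$$
Conversely, if $E_k/E_{k-1}$ is close to one, then (12) determines $Y_k$, and the energy determines $U_k\ne0$ up to sign. This sign and the integer part of $\omega_k$ are free.

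A switching of $\bar x$ at the fraction $\alpha\in[0,1)$ of block $k$ has the *planned value* $E_kh_k(\phi_k+\alpha\omega_k)$. The schedule is *proper* if no planned value is zero. Its *work* in block $k$ is
$$W_k=\sum\varpi\,E_kh_k(\phi_k+\alpha\omega_k),\tag{13}$$
where the sum runs over the switchings in that block. Periods of schedules will be multiples of $2K$.

The *mirror* of a schedule is $(Y_{1-k},-U_{1-k},\omega_{-k})$. Mirroring reflects the planned values in time and reverses the jumps $\Delta s_i$. Hence it changes the sign of the work per period. A schedule is *even* if it equals its mirror.

A periodic schedule can be made proper by an arbitrarily small change of its energies. Indeed, by (12), the initial phase of block $k$ is locally a strictly monotone function of $E_{k-1}/E_k$. The final phase is such a function of $E_{k+1}/E_k$. A planned phase is their combination with weights $1-\alpha$ and $\alpha$, so it varies strictly with $E_{k-1}$. Each planned value therefore vanishes only on a closed, nowhere dense set of energies.

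The same holds within the even schedules. In a block that is its own mirror, the two phases move in opposite directions, and the relevant weight is $1-2\alpha$. This is nonzero, because $\dot{\bar x}=0$ at the midpoint of such a block and so no switching occurs there.

**Step 3: realization of a proper schedule.** Let $\eta>0$ be small, and put $\nu_k=(T_{k+1}-T_k)/(\sigma_k\sqrt{E_k})$. Choose integers $\mathsf n_k$, depending only on $\eta$ and $\nu_k$, such that
$$\eta\mathsf n_k\to\nu_k,\qquad \alpha\mathsf n_k\to0\pmod1\qquad(\eta\to0)\tag{14}$$
for each of the finitely many fractions $\alpha$. This is possible because the return times of a torus rotation to any neighborhood of zero have bounded gaps.

We seek a solution of (10) with the same slow switching sequence as $\bar x$. At its $k$-th heard switching, with index $i$, define a scale $R_k$ by $\dot x_i=R_k\dot{\bar x}_i(T_k)$. Let $\xi_k$ collect the other slow coordinates, normalized by $R_k$, and let
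$$\mathsf y_k=\big(y/(\eta R_k)^2,\ \dot y/(\eta R_k)\big).$$
Since $x_i=-\ell_iy$, these data determine the state. Their planned values are the carrier's $\bar\xi_k$ and $(Y_k,U_k)$.

Rescale block $k$ so that $R_k=1$ and it starts at time zero. On this block,
$$y(t)=\eta^2\mathsf E_k(\mathsf y_k)\,h_k\!\left(\phi(\mathsf y_k)+\frac{t}{\eta\sigma_k\sqrt{\mathsf E_k(\mathsf y_k)}}\right).$$
Thus $y=O(\eta^2)$, and its first derivatives in $(t,\mathsf y_k)$ are $O(\eta)$. The slow state is a polynomial in its initial value and the slow switching times. These times are simple roots of the equations $x_i+\ell_iy=0$.

Let $P_k^\eta$, $\lambda_k^\eta$, and $\tau_k^\eta$ be the final normalized slow state, the scale ratio, and the duration of the block, as functions of $(\xi_k,\mathsf y_k)$. By the implicit function theorem, they differ from the corresponding functions $P_k,\lambda_k,\tau_k$ of the reduced system by $O(\eta^2)$ in $\mathcal C^0$ and $O(\eta)$ in $\mathcal C^1$. The latter functions depend on $\xi_k$ only.

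The blocks join into a solution if, for every $k$,
$$\begin{aligned}
\xi_{k+1}&=P_k^\eta,\\
(\lambda_k^\eta)^2\,\mathsf E_k(\mathsf y_{k+1})&=\mathsf E_k(\mathsf y_k),\\
\frac{\tau_k^\eta}{\sigma_k\sqrt{\mathsf E_k(\mathsf y_k)}}&=\eta\big(\mathsf n_k+\Omega_k(\mathsf y_k,\mathsf y_{k+1})\big).
\end{aligned}\tag{15}$$
Here $\Omega_k$ is the branch of the phase difference that equals $\omega_k$ at the planned data. Energies and phases are smooth near these data because $Y_k\ne0$.

As $\eta\to0$, system (15) converges in $\mathcal C^1$ on a fixed $\ell^\infty$ ball. In the limit, the last right-hand side is $\nu_k$, and the planned data form a solution.

The linearization of the limit system is invertible on $\ell^\infty$. The first equation determines the variation of $(\xi_k)$, because $\bar x$ is hyperbolic. The third then determines the variation of $\mathsf E_k(\mathsf y_k)$, and the second determines that of $\mathsf E_k(\mathsf y_{k+1})$. Finally, the map $\mathsf y\mapsto(\mathsf E_{k-1},\mathsf E_k)(\mathsf y)$ has Jacobian determinant $\beta(\gamma_k-\gamma_{k-1})U_k$ at the planned state. This is bounded away from zero.

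For small $\eta$, the contraction principle now gives a unique solution of (15) in a fixed small ball. It tends to the planned data uniformly in $k$, and the linearization at it is invertible. The first equation and the hyperbolicity of $\bar x$ also give $\xi_k-\bar\xi_k=O(\eta^2)$.

Each slow switching therefore occurs at a fraction $\alpha+O(\eta^2)$ of its block. By (14) and (15), the fast phase there is
$$\phi(\mathsf y_k)+\big(\alpha+O(\eta^2)\big)(\mathsf n_k+\Omega_k)=\phi_k+\alpha\omega_k+o(1)\pmod1.$$
Thus $y/(\eta R_k)^2$ tends to the planned value, which is nonzero. For fixed small $\eta$, the slow and fast switchings are uniformly separated in normalized time, so the orbit is regular.

The orbit is also hyperbolic. For fixed $\eta$, the derivative of the $k$-th equation (15) in $(\xi_{k+1},\mathsf y_{k+1})$ is uniformly invertible, since energy and phase are coordinates. Multiplying the linearization of (15) by these inverses gives the operator that defines hyperbolicity, with the arcs grouped by blocks.

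Let $\mathcal E_k'$ be the slow energy just before the $k$-th heard switching. Then $\mathcal E_k'=R_k^2(\bar{\mathcal E}+o(1))$, and (11) yields
$$\log(\mathcal E_{k+1}'/\mathcal E_k')=\eta^2\big(W_k/\bar{\mathcal E}+o(1)\big),\tag{16}$$
uniformly in $k$.

**Step 4: the symmetrizable case.** Suppose that some real $\pi_m$ satisfies
$$\pi_iB_{im}=\pi_mB_{mi}\qquad(i<m).\tag{17}$$
The hypothesis on the last column gives $\pi_m\ne0$. For $i,j<m$,
$$\pi_iB_{ij}=\pi_iB'_{ij}+\pi_mB_{mi}B_{mj}/\beta,$$
so $\Pi=\operatorname{diag}(\Pi',\pi_m)$ symmetrizes $B$.

Realize a proper, even, periodic schedule with $R_0=1$. The conserved energy (8) tends to $\bar{\mathcal E}$ as $\eta\to0$, because $B'^{-1}$ is the leading block of $B^{-1}$. It is therefore positive. Uniqueness in (15) makes the normalized data periodic, and conservation of this nonzero energy makes the scales periodic.

The time-reversed orbit solves the same system (15) and is close to the same planned data. It thus equals the original orbit up to a time shift and a scaling. The scaling is trivial, since block $0$ has the same duration in both. After a time shift, the orbit is a carrier.

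**Step 5: the remaining case.** Suppose that (17) has no solution. We claim that some periodic schedule has nonzero work per period.

First assume that $B_{mi}=0$ implies $B_{im}=0$. Then only heard switchings do work. If $i(k)$ is the index that switches at $T_k$, then (12) and (13) give
$$W_k=-\varrho_{i(k)}(E_k-E_{k-1}),\qquad \varrho_i=\frac{\pi_iB_{im}}{\beta B_{mi}}.$$
The exchange rates $\varrho_i$ are not all equal, since (17) fails. Hence the work per period, $\sum_kE_k(\varrho_{i(k+1)}-\varrho_{i(k)})$, is a nonzero linear form in the energies. It is nonzero for some energies close to one.

Otherwise, some block $k$ contains an unheard switching with $\varpi\ne0$. Let $\alpha_l\in(0,1)$ be the distinct fractions of the unheard switchings in this block, and let $\varpi_l$ be their coefficients. Prescribe $E_k=1$, $\phi_k=\phi$, and $\omega_k=\omega$, with $\phi,\phi+\omega\notin\frac12\mathbb Z$. These data determine positive energies $E_{k\pm1}$. They extend to a schedule of long period, by interpolating slowly between those two energies.

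Replacing $\omega$ by $\omega+1$ in this block gives another schedule. If every periodic schedule had zero work, subtraction would give
$$\sum_l\varpi_l\big[h_k(\phi+\alpha_l\omega+\alpha_l)-h_k(\phi+\alpha_l\omega)\big]=0,$$
for all $\phi,\omega$ by continuity. The first Fourier coefficient of $h_k$ is
$$-\frac1\pi\int_0^{1/2}h_k'(\phi)\sin(2\pi\phi)\,d\phi>0.$$
Taking this coefficient in $\phi$ gives
$$\sum_l\varpi_l\big(e^{2\pi\mathrm i\alpha_l}-1\big)e^{2\pi\mathrm i\alpha_l\omega}=0\qquad(\omega\in\mathbb R).$$
The exponentials are linearly independent, so every $\varpi_l$ vanishes. This contradiction proves the claim.

After mirroring if necessary, take a periodic schedule with negative work per period. Keep it for $k\ge1$, set $(Y_0,U_0)=(Y_1,-U_1)$, choose a compatible $\omega_0$, and extend it to an even schedule. By Step 2, a small change of the periodic energies makes all blocks proper, including block $0$, and keeps the work negative.

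The mean work is now negative for $k>0$ and positive for $k<0$. For small fixed $\eta$, (16) shows that $R_k$ decays exponentially in both directions. Each block has a bounded number of switchings, whose scales are comparable to $R_k$. The orbit is a burst. $\blacksquare$

**Lemma 3.** *Let $B$ be $\vartheta$-dominant, let $B^{-1}$ have no zero entry, and let $|c|_\infty<(1-\vartheta)/(1+\vartheta)$. If $B$ is not symmetrizable, then $(B,c)$ is excitable.*

*Proof:* Order the indices so that $q_1\ge\dots\ge q_m$. Then $\sum_{i<m}|B_{mi}|\le\vartheta B_{mm}$. Since $|c|_\infty+\vartheta(1+|c|_\infty)<1$, the set $\{m\}$ is removable.

The reduced matrix $B'$ is $\vartheta$-dominant with weights $q_1,\dots,q_{m-1}$. To check this, scale rows and columns so that $q=\mathbf 1$ and $B_{ii}=1$. Then
$$\sum_{j\ne i,m}|B'_{ij}|\le\vartheta-|B_{im}|+|B_{im}|(\vartheta-|B_{mi}|)\le\vartheta(1-|B_{im}B_{mi}|)\le\vartheta B'_{ii}.$$
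We can therefore remove $m,m-1,\dots,2$ in turn. The inverse of each reduced matrix is a principal submatrix of $B^{-1}$, so it has no zero entry. Hence none of these matrices is block triangular, and the row and column hypotheses of Lemma 2 hold at every stage.

In dimension one, any nonzero solution is a carrier after a time shift. Hyperbolicity is vacuous there, because the normalized state has dimension zero. Restore the indices one at a time using Lemma 2. Since $B$ is not symmetrizable, it has no carrier. A burst must therefore appear at some stage. $\blacksquare$

The next lemma shows that bursts survive damping, time variation, and adaptation. Consider
$$\ddot z=-\mathsf B(t,X)\big(s-\mathsf c(t,X)\big),\qquad \dot\psi=\mathsf F(t,X),\qquad X=(z,\dot z,\psi),\tag{18}$$
with $s\in\operatorname{Sgn}z$.

**Lemma 4.** *Let $(B,c)$ be excitable. Let $\bar z$ be the corresponding burst, with $\rho_0=1$ and zeros in the removed coordinates. There is $C>0$, and for each $\upsilon\in(0,1)$ there is $\delta>0$, with the following property.*

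*Let $X_0=(0,0,\psi_0)$, and let $(\mathsf B,\mathsf c)(t_0,X_0)$ be within $\delta$ of $(B,c)$. Suppose that $\mathsf B,\mathsf c,\mathsf F$ are bounded by $\Lambda$ and $\Lambda$-Lipschitz within distance $1/\Lambda$ of $(t_0,X_0)$, for $t\ge t_0$. Then, for $0<\epsilon\le\epsilon_0(\Lambda,\upsilon)$, system (18) has a solution from $X_0$ on an interval $[t_0,t_1]$, with $z(t_1)=\dot z(t_1)=0$. It leaves $z=0$ immediately and satisfies*
$$\begin{gathered}
\epsilon/C\le t_1-t_0\le C\epsilon,\qquad |z|+|\dot z|^2\le C\epsilon^2,\\
\int|z|_1\,dt\ge\epsilon^3/C,\qquad \Big|\epsilon^{-3}\!\int z\,dt-\int\bar z\,dt\Big|\le\upsilon.
\end{gathered}\tag{19}$$

*Proof:* Removability is an open condition, and the reduced coefficients are again Lipschitz. We may thus assume that $(B,c)$ itself has the burst. Let $s^k$ be its sign vector on arc $k$, and let $\bar\tau-1$ bound its normalized durations.

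Let $\mathcal A$ be the set of sequences $a=(a_k)$ of $1$-Lipschitz functions $a_k:[0,\bar\tau]\to\mathbb R^m$ with $|a_k|\le\delta_1$. It is convex and compact in the product of the uniform topologies.

Given $a\in\mathcal A$, add the force $a_k$, in normalized time, to the acceleration on arc $k$. By transversality, the transition maps change by $O(\delta_1)$ in $\mathcal C^1$. For small $\delta_1$, hyperbolicity and the contraction principle give a unique nearby sequence $\xi(a)$. It lies within $O(\delta_1)$ of the sequence of the burst. By uniqueness and compactness, $\xi(a)$ is continuous in the product topology.

Set $\rho_0=\epsilon$. The scale ratios differ from those of the burst by factors $e^{O(\delta_1)}$. Hence $\rho_k\le C\epsilon e^{-|k|/C}$ for small $\delta_1$. The arcs join into a function $z^a$ with bounded second derivative, on an interval of length comparable to $\epsilon$. The function and its first derivative vanish at both ends. Translate the interval to start at $t_0$, extend $z^a$ by zero, and solve the equation for $\psi$ from $\psi_0$. Call the resulting state $X^a$, and define
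$$a_k^*(\tau)=B(s^k-c)-\big[\mathsf B(s^k-\mathsf c)\big]\big(t,X^a(t)\big),\qquad t=t_k+\rho_k\tau.$$

The path $X^a$ is Lipschitz with a constant $C_\Lambda$. Thus $|a_k^*|\le C\delta+C_\Lambda\epsilon$, and $a_k^*$ is $C_\Lambda\epsilon$-Lipschitz. For small $\delta$ and $\epsilon$, the map $a\mapsto a^*$ sends $\mathcal A$ into itself. It is continuous, since the series for the switching times converge uniformly. The Schauder–Tychonoff theorem gives a fixed point, which is a solution of (18).

The upper bounds in the first line of (19) follow from the bound on $\rho_k$. The lower bounds come from arc $0$. The last estimate holds for small $\delta_1$, by dominated convergence over the arcs. $\blacksquare$

### C. Stability Analysis

Assumptions 1 and 2 are in force throughout. We begin with sufficiency. On a single component, the Lyapunov function adapts those of [1] and [6]. A limit argument handles the discontinuous forcing that passes from one component to the next.

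**Theorem 1.** *Suppose that the graph is reversible and every $g_i$ is diagonal, or that the graph is acyclic. Fix a bounded NN, $k_1>0$, and constants $\kappa_i>\bar D$. For every sufficiently large $k_2$ and every $R>0$, all sufficiently large common gains $\mu_i=\mu$ make $\chi=0$ uniformly stable and uniformly attractive from $|\chi(t_0)|\le R$.*

*Proof:* Let $V_0=r^T(P\otimes I_n)gr$, with $P$ from Lemma 1. Then $V_0\asymp|r|^2$ globally. On bounded sets, (6) gives
$$\dot V_0\le-\mu|r|^2/C+C,$$
with $C$ independent of $\mu$. A bound on $r$ bounds $\zeta$ and $e$ through their stable filters. Fix a level of $V_0$ above all its initial values. For large $\mu$, no solution can cross this level. All solutions under consideration therefore stay in a ball independent of $\mu$.

Along a solution, put $\Delta=D(t,0)-\hat D$ and $\tilde D=D(t,\chi)-D(t,0)+k_2g^{-1}\mathcal H^{-1}\dot\zeta$. Then
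$$\dot r=\mathcal Hg(\Delta+\tilde D-\mu r-\kappa s).\tag{20}$$
Let $\chi^A$ collect the errors in a component $A$ and upstream of it. For $i\in A$,
$$|\Delta_i|_\infty\le\bar D,\qquad|\tilde D_i|\le C|\chi^A|,\qquad|\dot\Delta_i|+|\dot g_i|\le C_0+C|\chi^A|.\tag{21}$$
Here $C_0$ is a bound valid for $|\chi^A|\le1$, so it is independent of $k_2,R,\mu$. The constant $C$ is independent of $\mu$.

Suppose that the conclusion fails for a given $\mu$. Then there is a sequence of solutions, shifted to intervals $[-T_j,0]$, with $|\chi(0)|$ bounded away from zero and with either $T_j\to\infty$ or $\chi(-T_j)\to0$. Along a subsequence, $\chi,g,\Delta$ converge locally uniformly, while $s,\tilde D$ converge weakly-$*$. The limit satisfies the filter equations, (20), (21), and $s\in\operatorname{Sgn}\zeta$. It is nonzero at time $0$. It either starts from zero or is bounded on $(-\infty,0]$. We show that, for the stated gains, such a limit must vanish.

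Treat the components in the order of information flow, and suppose that all errors upstream of $A$ vanish. The upstream principal block of $H$ is invertible, so the upstream entries of the bracket in (20) vanish too. Hence (20) holds on $A$ alone, with $H_{AA}$ in place of $H$. Restrict all signals to $A$.

In the reversible case, put $M=\Pi H_{AA}^{-1}\otimes I_n$ and $G=(\Pi\otimes I_n)g$, with $\Pi$ from Definition 1. In the acyclic case, $A=\{i\}$, and we put $M=(H_{ii}g_i)^{-1}$ and $G=I_n$. In both cases $M$ is symmetric positive definite, $G$ is positive diagonal, and $M(H_{AA}\otimes I_n)g=G$. With $a$ running over scalar coordinates, define
$$Q=\sum_aG_{aa}(\kappa_a|\zeta_a|-\Delta_a\zeta_a),\qquad V=\tfrac12r^TMr+Q+\tfrac\omega2\big(|\zeta|^2+k_1k_2|e|^2\big).$$
Since $\kappa_i>\bar D$, one has $Q\asymp|\zeta|_1$. Almost everywhere, $\frac d{dt}|\zeta_a|=s_a\dot\zeta_a$, so the terms $\dot\zeta^TG(\Delta-\kappa s)$ cancel in $\dot V$. By (21),
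$$\dot V\le-\frac\mu C|r|^2-(k_2-C_1)Q+C|\chi|^2+\omega\Big(\zeta^Tr-\frac{k_2}2\big(|\zeta|^2+k_1^2|e|^2\big)\Big),$$
where $C_1$ is independent of $k_2,R,\mu$.

Choose $k_2>C_1$, then $\omega$ large, and then $\mu$ large. This gives $\dot V\le-\lambda V$ for some $\lambda>0$. Either property of the limit forces $V\equiv0$. By induction the whole limit vanishes, a contradiction. $\blacksquare$

We now state the main theorem. Agents that are neither in nor upstream of the component $A$ cannot influence it, and they are left out of the statement.

**Theorem 2.** *Let $A$ be a component that satisfies one of the following conditions.*

**(I)** *$A$ is not reversible. There is $\vartheta<1$ such that, at each time, some coordinate $a$ satisfies*
$$|(g_i^{-1})_{ba}|\le\vartheta\,(g_i^{-1})_{aa}\qquad(i\in A,\ b\ne a),\tag{22}$$
*with $g_i$ evaluated at $\chi=0$.*

**(II)** *$n\ge2$, $|A|\ge2$, and $g_i^{-1}=I_n+\iota_i\mathbf 1\mathbf 1^T$ for $i\in A$, with distinct and sufficiently small constants $\iota_i>0$.*

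*Then there is $c_0>0$, depending only on the graph and, in case (I), on $\vartheta$, such that the following hold for all positive $k_1,k_2,\mu_i$.*

1. *Take any NN, with constant or self-tuned sign gains. Suppose that at time $t_0$ one has $\chi=0$, $\kappa_i>0$, and $|D_i-\hat D_i|_\infty\le c_0\kappa_i$ for all $i$. Then some solution leaves $\chi=0$ immediately, so the formation is not Lyapunov stable.*
2. *Take a bounded NN and constants $\kappa_i>\bar D/c_0$. Then some solution on $[0,\infty)$ starts at $\chi=0$ and has $e(t)\not\to0$.*
3. *Take a bounded NN and the law (5), with $\kappa_i(0)>\bar D/c_0$. Then some solution on $[0,\infty)$ starts at $\chi=0$ and has $\sum_i\kappa_i(t)\to\infty$.*

*Proof:* System (6) has the form (18), with $z=\zeta$ and
$$\mathsf B=\mathcal Hg\kappa,\qquad \mathsf c=\kappa^{-1}(D-\hat D-\mu r).$$
The state $\psi$ consists of $e$, $\theta$, and, when present, $\hat\kappa$. We first show that the frozen pairs with $|c|_\infty\le c_0$ are excitable. The upstream coordinates are removable, with $s_S=c_S$. This leaves $B=(H_{AA}\otimes I_n)g\kappa$ on $A$.

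In case (I), remove the coordinates $b\ne a$ of every agent. Since $H_{AA}$ is invertible, their second derivatives vanish exactly when every $g_i(s_i-c_i)$ is parallel to the $a$-th axis. These equations have the unique solution
$$s_{ib}-c_{ib}=\frac{(g_i^{-1})_{ba}}{(g_i^{-1})_{aa}}(s_{ia}-c_{ia}).$$
Put $\vartheta_*=\max(\vartheta,\vartheta_H)$ and take $0<c_0<(1-\vartheta_*)/(1+\vartheta_*)$. Then (9) holds, and the reduced matrix is
$$H_{AA}\operatorname{diag}\big(\kappa_i/(g_i^{-1})_{aa}\big).$$
It is $\vartheta_H$-dominant and has a positive inverse. By connectivity, a symmetrizer of $H_{AA}$ would have entries of one sign, and would make $A$ reversible. Hence the reduced matrix is not symmetrizable, and Lemma 3 applies.

In case (II), $B$ is $\vartheta_*$-dominant with $\vartheta_*=(1+\vartheta_H)/2$ when the $\iota_i$ are small. Choose $c_0$ as above. The blocks of $B^{-1}$ are
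$$\kappa_i^{-1}(H_{AA}^{-1})_{ij}\,(I_n+\iota_i\mathbf 1\mathbf 1^T),$$
and all their entries are positive. The diagonal blocks force any symmetrizer to be scalar on each agent. The off-diagonal blocks then force the matrices $I_n+\iota_i\mathbf 1\mathbf 1^T$ to be proportional, which they are not. Lemma 3 applies again.

Statement 1 now follows from Lemma 4.

For statement 2, the frozen pairs at $\chi=0$ lie in a compact set of excitable pairs. Cover it by finitely many of the open $\delta$-balls from Lemma 4. They also contain the frozen pairs at $\zeta=\dot\zeta=0$ and $|e|\le e_0$, for some $e_0>0$. Thus one value of $\epsilon$ and one constant in (19) serve at all these states and all times.

Concatenate the solutions given by Lemma 4. For small $\epsilon$, the first equation of (6) keeps $|e|\le C\epsilon^2/k_1\le e_0$, so the construction continues forever. By (19), $\zeta\not\to0$. Since $\ddot e$ is bounded, $e\to0$ would imply $\dot e\to0$ and hence $\zeta\to0$. Therefore $e\not\to0$.

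For statement 3, the same $e_0$ serves for all gains $\kappa_i\ge\kappa_i(0)$. Indeed, the sufficient conditions for excitability found above are strict and do not depend on the ratios of the gains. While $M-1\le\sum_i\hat\kappa_i<M$, for an integer $M$, the covering argument gives a fixed scale $\epsilon_M$. Take it small enough that $|\zeta|\le k_1e_0$. Each burst increases $\sum_i\hat\kappa_i$ by at least $k_2\epsilon_M^3/C_M$, so this stage ends after finitely many bursts. The sum grows at a bounded rate, so the stages fill $[0,\infty)$. $\blacksquare$

**Remark 1.** Condition (22) holds for $n=1$ and for diagonal $g_i$. It also holds when the agents share a constant positive definite input matrix: take a largest diagonal entry of its inverse.

Say that RISE feedback *works* on a graph for a class of plants if, for every plant in the class, some positive constant gains in (4), with $\hat D=0$, make $\chi=0$ locally asymptotically stable.

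**Corollary 1.** *For the class of plants with diagonal input matrices, RISE feedback works if and only if the graph is reversible. For the class of all plants in a given dimension $n\ge2$, it works if and only if the graph is acyclic.*

*Proof:* Sufficiency follows from Theorem 1. For necessity, take $f_i=0$, $w_i=0$, and a leader at rest. Take $g_i=I_n$ for the first assertion and the matrices in (II) for the second. Then $D(t,0)=0$, so statement 1 of Theorem 2 applies to all positive gains. Its solution extends locally to the omitted agents by the existence theorem for differential inclusions [14]. $\blacksquare$

The NN of [7] is not confined to a compact set by design, and its sign gains start at zero. The next theorem treats that controller directly.

**Theorem 3.** *Let the graph be strongly connected and not reversible. Consider the controller (3)–(5), with any positive gains and any layer widths. Let $f_i=-k_1v_i$ and $g_i=I_n$, and let the leader be at rest. There are a disturbance $w\in W^{2,\infty}$, initial weights, and a solution with $\chi(0)=0$, $u(0)=0$, and $\kappa(0)=0$ along which $\sum_i\kappa_i(t)\to\infty$.*

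*Proof:* For this plant $D=\dot w$, so (6) reads
$$\dot w=\mathcal H^{-1}\ddot\zeta+\hat D+\mu r+\kappa s.\tag{23}$$
On $[0,1]$, prescribe $\zeta=\iota t^4(1-t)^4\mathbf 1$ and $s=\mathbf 1$, with $\iota>0$ small. On $[1,2]$, prescribe $\zeta=0$ and $s=(2-t)\mathbf 1$. These signals determine $e$ and $\kappa$. Solve (3) backward from $\theta(1)=0$, which is possible for small $\iota$. Define $w$ by (23) and $w(0)=0$. Then $\dot w$ is Lipschitz and $u(0)=0$. At time $2$, the signals $\dot w,\zeta,\dot\zeta,\theta$ vanish, and all $\kappa_i$ equal some $\kappa_0>0$.

From then on, keep $\zeta=0$ except for two consecutive short bursts starting at each time $4j$, $j\ge1$. The weights are frozen while $\zeta=0$, so $\hat D(4j)$ is determined by the state at time $4j-2$. Fix a smooth $\varphi$ supported in $(-2,2)$ with $\varphi'(0)=1$, and set
$$w(t)=w(2)+\hat D(4j)\,\varphi(t-4j)\qquad(|t-4j|\le2).$$
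By (3), there is $\theta_*>0$ such that $|\dot w-\hat D|_\infty<\kappa_0$ as long as $|\theta|\le2\theta_*$. Under this bound, $\zeta=0$ is a valid sliding motion, and $w$ is bounded in $W^{2,\infty}$.

At time $4j$, the frozen pair is $(\mathcal H\kappa,0)$. It is excitable by the proof of Theorem 2. Since $c=0$, the negative of a burst is also a burst. Apply Lemma 4 to a burst and then to its negative, with the same $\epsilon$. Let $J=\int|\zeta|_1dt$ over the two. By (19),
$$\Big|\int\zeta\,dt\Big|\le\upsilon'J,$$
where $\upsilon'$ can be made arbitrarily small. A finite cover makes this uniform while $\sum_i\kappa_i\le M+1$.

The two bursts increase $\sum_i\hat\kappa_i$ by $k_2J$. During them, $\theta$ and $\mathcal X$ vary by $O(\epsilon)$. With $J_i=\int|\zeta_i|_1dt$, (3) gives the new weights
$$\theta_i^+=(I-J_i\Gamma_i)\theta_i+\Psi_i\big(\theta_i,\mathcal X_i(4j)\big)\int\zeta_i\,dt+O(\epsilon J).$$
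Hence $|\theta^+|\le|\theta|+C_M(\upsilon'+\epsilon)J$ for small $\epsilon$, where $C_M$ does not depend on $\upsilon'$.

Let stage $M$ consist of the pairs of bursts that start with $M-1\le\sum_i\hat\kappa_i<M$. For small $\epsilon$, their values of $J$ sum to at most $2/k_2$. Fix $\upsilon'$ and then $\epsilon$ for this stage so small that the total increase of $|\theta|$ is at most $2^{-M}\theta_*$, and the variation within one pair is below $\theta_*$. Then $|\theta|\le2\theta_*$ for all $t\ge2$. Within each stage, $J$ is bounded below. Every stage therefore ends, and $\sum_i\kappa_i\to\infty$. $\blacksquare$

**Remark 2.** The instability does not require an exact initial formation. Starting on an early arc of a burst gives arbitrarily small initial errors that reach a fixed size after finitely many transversal switchings, while the removed coordinates slide. On the other hand, the bursts may be very small, and no claim is made about the measure of the set of failing initial states. For an individual plant, the theorems do not decide the range $\bar D<\kappa_i\le\bar D/c_0$.

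## IV. Examples

*The network simulated in [7].* Agents $1,2,3,5$ of that network form a component. It contains the one-way cycle $1\to3\to5\to1$, so it is not reversible. The agents are two-link arms with unit links and masses $0.8$ and $1.7$. In the usual point-mass model, with elbow angle $q$, the inertia matrix $g_i^{-1}$ satisfies
$$(g_i^{-1})_{21}=1.7(1+\cos q),\qquad (g_i^{-1})_{11}=0.8+2(g_i^{-1})_{21}.$$
Thus (22) holds with $a=1$ and $\vartheta=\frac12$, and Theorem 2 applies.

*An explicit departure from the origin.* Take a directed cycle of four scalar agents, with edge weights $125$ and $b_i=6$. System (7), with $B=H$ and $c=0$, has solutions $z=(x,y,-x,-y)$ governed by
$$\ddot x=-131\operatorname{sgn}x-125\operatorname{sgn}y,\qquad \ddot y=125\operatorname{sgn}x-131\operatorname{sgn}y.$$
Start at $(52,0)$ with velocity $(76,120)$. After one time unit in the first quadrant, the position is $(0,117)$ and the velocity is $(-180,114)$. This is the initial state rotated by a quarter turn and scaled with $\rho=3/2$. The equations commute with this rotation, so the solution continues as an expanding spiral. Backward in time, it reaches the origin after $\sum_{k\ge1}(2/3)^k=2$ time units.

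## V. Conclusion

Under Assumptions 1 and 2, this paper characterized the graphs on which the one-hop RISE law (4) can stabilize a formation for every plant in two classes. Reversibility is the exact condition for diagonal input matrices. The absence of directed cycles is the exact condition for general symmetric positive definite input matrices in dimension at least two. The instability arises from an exchange of energy among the sign terms at arbitrarily small scales, where linear damping and the adaptation of an NN are of higher order. A continuous formation controller for general directed graphs must therefore change the feedback (4) or use additional information.
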